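\documentclass[11pt]{article}
\usepackage{amsthm,amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{problem}{Problem}

\newcommand{\re}{\mathbb R}
\newcommand{\Ex}{\mathbb E}
\newcommand{\cM}{\mathcal M}
\newcommand{\cN}{\mathcal N}
\newcommand{\eps}{\varepsilon}
\newcommand{\sub}{\check\rho}
\newcommand{\tO}{\widetilde O}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\range}{range}

\title{Polytopic uncertainty for linear systems:\\ Polynomial-time algorithms at a fixed margin}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A polytope of matrices gives rise to eight questions: stability or stabilizability, in discrete or continuous time, under fixed or switching uncertainty. The known results on their exact complexity are negative. We show that, when the polytope is given by its vertices, all eight can be answered in polynomial time if a positive answer is promised to survive perturbations of a fixed relative size $\eps$ in the spectral norm. The dimension and the number of vertices are both part of the input. The four stabilizability algorithms are randomized, and return a stabilizing matrix or signal. We also show that the joint spectral subradius, which no algorithm can approximate, can be computed with any fixed relative backward error in deterministic polynomial time. Finally, for polytopes given by inequalities, all eight questions remain NP-hard or coNP-hard at a small constant margin.
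\end{abstract}

\section{Introduction}

A basic model of robust control is the linear system
\[
x(s+1)=A(s)\,x(s)\qquad\text{or}\qquad \dot x(s)=A(s)\,x(s),
\]
in which the \emph{signal} $A(\cdot)$ takes its values in a polytope $P={\rm Conv}\{A_1,\dots,A_k\}$ of $n\times n$ matrices. Under \emph{fixed uncertainty} the signal is constant. Under \emph{switching uncertainty} it is an arbitrary measurable function of time. A signal is \emph{stable} if all its trajectories converge to zero. One may ask whether some signal in $P$ is stable, or whether all of them are. Vlassis and Jungers \cite{VJ} tabulated the eight resulting problems and completed the proofs of NP-hardness for seven of them (one with switching restricted to the vertices). They closed by asking what remains feasible, and what happens when $P$ is given by inequalities.

We address both questions under the usual engineering requirement of a stability margin. Throughout, the vertices are rational, $k\ge2$, norms are Euclidean or spectral, and $1/\eps$ is an integer at least $5$. The input includes a rational $M\ge\max_i\|A_i\|$. In discrete time we take $M\geq 1$, and in continuous time we may rescale time so that $M=1$. A signal \emph{has margin $\eps$} if every signal $\widetilde A(\cdot)$ with $\|\widetilde A(s)-A(s)\|\le\eps M$ is stable. The perturbed signal need not lie in $P$. Under fixed uncertainty it is constant and may be complex, as in the definition of the distance to instability. Under switching uncertainty it is real and may vary with time.

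\begin{problem}{\tt[Stabilizability with a margin]}\label{p1}
Answer yes if some signal in $P$ has margin $\eps$, and no if no signal in $P$ is stable.
\end{problem}
\begin{problem}{\tt[Stability with a margin]}\label{p2}
Answer yes if every signal in $P$ has margin $\eps$, and no if some signal in $P$ is not stable.
\end{problem}

Our first result is that \emph{all eight cases are solvable in polynomial time for every fixed $\eps$}, with randomization for Problem~\ref{p1}. No positivity, symmetry or bound on the dimension is assumed. We say that an algorithm has \emph{exponent} $f$ if its running time is $k^{f}$ times a polynomial, of absolute degree, in the size of the input. Table~\ref{tab} lists the exponents.

\begin{table}[h]
\centering
\begin{tabular}{|l|c|c|c|c|}
\hline
&\multicolumn{2}{c|}{Stabilizability (randomized)}&\multicolumn{2}{c|}{Stability}\\ \hline
&Switched&Fixed&Switched&Fixed\\ \hline
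Continuous-time&$\tO(\eps^{-4})$&$O(\eps^{-2})$&$\tO(\eps^{-3})$&$O(\eps^{-2})$\\ \hline
Discrete-time&$\tO(\eps^{-3})$&$O(\eps^{-2})$&$\tO(\eps^{-1})$&$O(\eps^{-2})$\\ \hline
\end{tabular}
\caption{Exponents in Theorems \ref{t1}--\ref{t4}. The symbol $\tO$ hides powers of $\log(1/\eps)$.}\label{tab}
\end{table}

For switched stabilizability, the more difficult task is to prove that \emph{no} signal works. This calls for a margin on the other side.

\begin{problem}{\tt[Non-stabilizability with a margin]}\label{p3}
Under switching uncertainty, answer yes if no signal within distance $\eps M$ of $P$ is stable, and no if some signal in $P$ is stable.
\end{problem}

The quantity behind Problem~\ref{p3} is the joint spectral subradius, which is discontinuous and cannot be approximated by any algorithm \cite{TB}. Our second result is that it can be computed with a fixed \emph{backward} error in deterministic polynomial time, and that Problem~\ref{p3} is polynomial for fixed $\eps$, in discrete and in continuous time (Theorems~\ref{t5} and~\ref{t6}). Two hardness results complete the picture. The exponent for fixed stabilizability is essentially optimal under the randomized Exponential Time Hypothesis (Theorem~\ref{t7}), and a constant margin does not remove hardness when $P$ is given by inequalities (Theorem~\ref{t8}).

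Earlier complexity results mostly concern the exact questions. Besides \cite{VJ}, they include NP-hardness \cite{GO,TB} and the undecidability of boundedness under switching, in discrete time \cite{BT} and recently in continuous time \cite{SLL}. On the positive side, the joint spectral radius can be approximated with relative error $\eps$ in time $n^{O(\log k/\eps)}$ \cite{BN}. This is a different guarantee from ours, and it is polynomial only for bounded $k$. The algorithms for the subradius in \cite{PJB,GP,Mai} rely on an invariant cone. The work closest to our second result is that of Bochi and Morris \cite{BM}. For a compact set of invertible matrices, they expressed the lower limit of the subradius under vanishing perturbations through the smallest index of domination. They suggested using this for computation, and noted that a test for domination was missing, as was a theory for singular matrices. Section~\ref{s4} gives a quantitative version of their formula that needs neither, with constants independent of $n$.

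\section{Systems with fixed uncertainty}

For a probability vector $\pi$ we write $A(\pi)=\sum_i\pi_iA_i$. A complex number $z$ is \emph{unstable} if $|z|\ge1$ (discrete time) or ${\rm Re}\,z\ge0$ (continuous time). Singular values are denoted $\sigma_1\ge\dots\ge\sigma_n$.

\subsection{Stabilizability}

A standard approach to nonconvex problems on a simplex is to enumerate sparse convex combinations \cite{Bar}. Here it does not give polynomial time. Let $k$ be even, index the coordinates by the subsets $T\subset\{1,\dots,k\}$ of size $k/2$, and put $A_i={\rm diag}({\bf 1}_{i\in T}-3/4)$. In continuous time the barycenter $-I/4$ has margin $1/5$. However, every combination of at most $k/2$ vertices is unstable, and $k\ge\log_2n$.

Instead we search for an unknown matrix, using only vectors on which the current guess is wrong. We are not told in which direction it is wrong.

\begin{lemma}\label{search}
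Let $B_1,\dots,B_N\in P$ be unknown and let $0<\gamma\le1$. Suppose that a procedure, given $C_1,\dots,C_N\in P$, either accepts or returns at most $q$ pairs $(s,x)$ with $x\in\re^n$, $|x|\le1$, at least one of which satisfies
\begin{equation}\label{wrong}
|(B_s-C_s)x|\ge\gamma M.
\end{equation}
Then a randomized algorithm finds an accepted tuple, with probability at least $1/2$, in $k^{O(N\gamma^{-2}\log 2q)}$ calls.
\end{lemma}

\begin{proof}
We maintain probability vectors $p^1,\dots,p^N$, initially uniform. In each round we call the procedure with $C_s=A(p^s)$. If it does not accept, we draw a pair $(s,x)$ from its list and a vector $g\in\{\pm1\}^n$, uniformly and independently. Put
\[
z_i=\langle g,A_ix\rangle/M,\qquad \eta=\gamma/128,\qquad f(u)=1+u+u^2/2>0.
\]
We multiply each $p^s_i$ by $f(\eta z_i)$ and normalize.

Write $B_s=A(\pi^s)$. The relative entropy $H=\sum_{s,i}\pi_i^s\ln(\pi^s_i/p^s_i)$ is nonnegative, and initially at most $N\ln k$. Since $f(u)f(-u)\ge1$, we have $\ln f(u)\ge-\ln f(-u)\ge u-u^2/2$. Dropping the superscript $s$, the decrease of $H$ in one round is therefore
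\begin{multline*}
\sum_i\pi_i\ln f(\eta z_i)-\ln\sum_ip_if(\eta z_i)\\
\ge\ \eta\langle g,w\rangle-\frac{\eta^2}2\sum_i(\pi_i+p_i)z_i^2,\qquad w=(B_s-C_s)x/M.
\end{multline*}
Suppose that the chosen pair satisfies \eqref{wrong}, so that $|w|\ge\gamma$. We have $\Ex\langle g,w\rangle^2=|w|^2$ and $\Ex\langle g,w\rangle^4\le3|w|^4$. By the Paley--Zygmund inequality and symmetry, $\langle g,w\rangle\ge\gamma/2$ with probability at least $3/32$. The sum $\sum_i(\pi_i+p_i)z_i^2$ has mean at most $2$, so it exceeds $64$ with probability at most $1/32$.

Thus, whatever the past, with probability at least $1/(16q)$ the round decreases $H$ by at least $\eta\gamma/2-32\eta^2=\gamma^2/512$. This cannot happen in each of the first $T=\lfloor512N\gamma^{-2}\ln k\rfloor+1$ rounds. Hence a run of $T$ rounds meets an accepted tuple with probability at least $(16q)^{-T}$, and $(16q)^T$ independent runs suffice.
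\end{proof}

At the price of halving $\gamma$, each $x$ need only be known within $\gamma/4$. We round it to $O(\log(2n/\gamma))$ bits per coordinate, so that all weights are rationals of size polynomial in $T$ and the input. The entropy argument is that of exponentiated gradient descent \cite{KW}. Random linear tilts appear in stochastic localization \cite{Eld}, and the function $f$ in \cite{Cat}.

\begin{theorem}\label{t1}
Under fixed uncertainty, in discrete or continuous time, Problem~\ref{p1} has a randomized algorithm of exponent $O(\eps^{-2})$. If some matrix in $P$ has margin $\eps$, it returns a stable matrix of $P$ with probability at least $1/2$. It never returns an unstable one.
\end{theorem}

\begin{proof}
Let $B\in P$ have margin $\eps$. Given $C\in P$, we test its stability exactly and accept if it is stable. Otherwise $C$ has a unit eigenvector $x$ with an unstable eigenvalue $\lambda$, and such a vector can be approximated in polynomial time. The matrix $B+(C-B)xx^*$ also has the eigenvalue $\lambda$, so $|(B-C)x|>\eps M$. Hence ${\rm Re}\,x$ or ${\rm Im}\,x$ satisfies \eqref{wrong} with $\gamma=\eps/2$. Apply Lemma~\ref{search} with $N=1$ and $q=2$.
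\end{proof}

Applied in continuous time to the negatives of given Z-matrices, the theorem also solves the polytopic M-matrix problem of \cite{VJ} at a fixed margin.

\subsection{Stability}

Instability is witnessed by a single vector, so sparse combinations do suffice here. We use Maurey's sampling argument \cite{Pis}: if $C$ is the average of $m$ vertices drawn independently according to $\pi$, then
\begin{equation}\label{maurey}
\Ex\,C=A(\pi),\qquad \Ex|(C-A(\pi))x|^2\le M^2|x|^2/m\quad\text{for all }x.
\end{equation}

\begin{theorem}\label{t2}
Under fixed uncertainty, in discrete or continuous time, Problem~\ref{p2} has a deterministic algorithm of exponent $O(\eps^{-2})$.
\end{theorem}

\begin{proof}
Choose a set $Z$ of $O(\eps^{-2})$ unstable numbers, with rational real and imaginary parts, such that every unstable number of modulus at most $M$ is within $\eps M/2$ of $Z$. Answer yes if $\sigma_n(zI-C)>\eps M$ for all $z\in Z$ and all averages $C$ of $4/\eps^2$ vertices. This holds when every matrix of $P$ has margin $\eps$. Conversely, suppose that $A(\pi)x=\lambda x$ with $|x|=1$ and $\lambda$ unstable. By \eqref{maurey}, some $C$ has $|(C-A(\pi))x|\le\eps M/2$. Then $|(zI-C)x|\le\eps M$ for some $z\in Z$, and the answer is no.
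\end{proof}

\section{Systems with switching uncertainty}

We need two lemmas. The first, a form of Millionshchikov's rotation argument \cite{Mil}, shows that a margin forces contraction within a time independent of $n$. Here and below we use the fact that $|y-Ax|\le\delta|x|$ if and only if $y=\widetilde Ax$ for some $\widetilde A$ with $\|\widetilde A-A\|\le\delta$.

\begin{lemma}\label{window}
Let $\Phi_0,\Phi_1,\dots$ be a discrete-time signal with $\|\Phi_i\|\le M$ and margin $\eps$. For every $s\ge0$ there is a multiple $a$ of $s+1$ such that
\[
\|\widetilde\Phi_{a+s}\cdots\widetilde\Phi_{a+1}\|<\eps^{-1}(1+\eps/4)^{-s}\quad\text{whenever all }\|\widetilde\Phi_i-\Phi_i\|\le\eps M/2.
\]
\end{lemma}

\begin{proof}
Otherwise each block $a,\dots,a+s$ has such a product $W$ and a unit vector $y$ with $|Wy|\ge\eps^{-1}(1+\eps/4)^{-s}$. Given the state $x$ at time $a$, perturb $\Phi_a$ so that the next state is $\Phi_ax\pm\eps M|x|y$. Then apply the matrices $(1+\eps/4)\widetilde\Phi_i$, which are within $\eps M$ of $\Phi_i$. For one of the two signs, the state at the end of the block has norm at least $|x|$. Doing this in every block contradicts the margin.
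\end{proof}

Let $t(\eps)=\tO(1/\eps)$ be the least $t$ with $\eps^{-1}(1+\eps/4)^{-t}\le1/2$. The second lemma passes from continuous to discrete time. An \emph{Euler product} is one of the $k^m$ matrices $(I+A_{i_m}/m)\cdots(I+A_{i_1}/m)$.

\begin{lemma}\label{sample}
Let $M=1$, and let $\Phi$ be the transition matrix over $[0,1]$ of a continuous-time signal $A(\cdot)$ in $P$. Let $B_s\in P$ be the mean of $A(\cdot)$ on $[\frac{s-1}m,\frac sm]$, and put $\bar\Psi=(I+B_m/m)\cdots(I+B_1/m)$.
\begin{enumerate}
\item[(a)] If $\|\Delta\|\le1/30$, then $\Phi+\Delta$ is the transition matrix of a signal within $6\|\Delta\|$ of $A(\cdot)$.
\item[(b)] $\|\Phi-\bar\Psi\|\le3/m$.
\item[(c)] There is a random Euler product $\Psi$ with $\Ex\Psi=\bar\Psi$ and $\Ex|(\Psi-\bar\Psi)x|^2\le9|x|^2/m$ for all $x$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $\Phi(s)$ be the transition matrix over $[0,s]$ and put $Y(s)=\Phi(s)+s\Delta$. Then $\sigma_n(Y)\ge1/e-1/30>1/3$, and $Y$ is the transition matrix of the signal $A+(I-sA)\Delta Y^{-1}$.

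(b) The transition matrix over the $s$th subinterval differs from $I+B_s/m$ by at most $e^{1/m}-1-1/m\le m^{-2}$. Both have norm at most $e^{1/m}$, and a telescoping sum gives the claim.

(c) Draw independent vertices with means $B_1,\dots,B_m$. Revealing them one at a time writes $(\Psi-\bar\Psi)x$ as a sum of $m$ martingale differences, each with second moment at most $e^2|x|^2/m^2$.
\end{proof}

By (a), the unit-time transition matrices of a continuous-time signal with margin $\eps$ form a discrete-time signal with norm bound $3$ and margin $\eps'=\eps/18$.

\subsection{Stabilizability}

\begin{theorem}\label{t3}
Under switching uncertainty, Problem~\ref{p1} has a randomized algorithm of exponent $\tO(\eps^{-3})$ in discrete time and $\tO(\eps^{-4})$ in continuous time. If some signal in $P$ has margin $\eps$, it returns a stable periodic signal in $P$ with probability at least $1/2$. It never returns an unstable one.
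\end{theorem}

\begin{proof}
In discrete time, let $N=t(\eps)$, and let $B_1,\dots,B_N$ be the consecutive matrices that Lemma~\ref{window} provides for $s=N$. Given $C_1,\dots,C_N$, put $W=C_N\cdots C_1$. We either certify that $\|W\|<1$ and accept, or find $x_0\ne0$ with $|Wx_0|\ge|x_0|/2$. In the latter case we put $x_s=C_sx_{s-1}$ and return the pairs $(s,x_{s-1}/|x_{s-1}|)$. If none of them satisfied \eqref{wrong} with $\gamma=\eps/2$, then $(x_s)$ would be a trajectory of matrices within $\eps M/2$ of the $B_s$, contradicting Lemma~\ref{window}. So Lemma~\ref{search} applies with $q=N$. An accepted tuple, repeated periodically, is stable.

In continuous time, Lemma~\ref{window} provides $t(\eps')$ consecutive unit intervals. The product of their transition matrices has norm below $1/2$, even if each factor is perturbed by $\eps/12$. Cut each interval into $m=144/\eps$ pieces, and let $B_1,\dots,B_N$ be the means of the signal on the pieces, so that $N=m\,t(\eps')$. Use the same procedure with $e^{C_s/m}$ in place of $C_s$, computed to sufficient precision, and with $\gamma=\eps/72$. If no pair satisfies \eqref{wrong}, then
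\[
|x_s-(I+B_s/m)x_{s-1}|\le(\gamma/m+m^{-2})|x_{s-1}|\quad\text{for all }s.
\]
Let $\Phi$ be the transition matrix of the first unit interval. Telescoping and Lemma~\ref{sample}(b) give $|x_m-\Phi x_0|\le(3\gamma+6/m)|x_0|=\eps|x_0|/12$, and likewise on the other intervals. This contradicts $|x_N|\ge|x_0|/2$. So Lemma~\ref{search} applies again.
\end{proof}

\subsection{Stability}

\begin{theorem}\label{t4}
Under switching uncertainty, Problem~\ref{p2} has a deterministic algorithm of exponent $\tO(\eps^{-1})$ in discrete time and $\tO(\eps^{-3})$ in continuous time.
\end{theorem}

\begin{proof}
In discrete time, answer yes if all products of $t(\eps)$ vertices have norm at most $1/2$. By convexity, this implies that all signals in $P$ are stable. If all signals have margin $\eps$, the test succeeds by Lemma~\ref{window}, applied to signals of period $t(\eps)+1$.

In continuous time, let $t=t(\eps')$ and $m=31/\eps'^2$. Answer yes if, for all $s\le t$, every product of $s$ Euler products has norm at most $\eps'^{-1}(1+\eps'/4)^{-s}$. If all signals have margin $\eps$, this holds by Lemmas~\ref{window} and~\ref{sample}(b), applied to signals of period $s+1$. Conversely, suppose that the test succeeds. Put $\nu(x)=\sum_{s=0}^{t-1}\max_W|Wx|$, where $W$ ranges over the products of $s$ Euler products. Then $\nu$ is a norm, $\nu(x)\le5|x|/\eps'^2$, and $\nu(\Psi x)\le\nu(x)-|x|/2$ for every $\Psi$ in the convex hull of the Euler products. By Lemma~\ref{sample}(b,c), every unit-time transition matrix $\Phi$ satisfies $\nu(\Phi x)\le\nu(x)-(\frac12-\frac{15}{31})|x|$. Hence all signals are stable.
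\end{proof}

\section{Non-stabilizability of systems with switching uncertainty}\label{s4}

The \emph{joint spectral subradius} $\sub(\cM)$ of a bounded set of matrices is the infimum of $\|W\|^{1/r}$ over all $r\geq1$ and all products $W$ of $r$ matrices of $\cM$. There is a stable discrete-time signal in $\cM$ if and only if $\sub(\cM)<1$. Let $\cM_\eps$ be the set of real matrices within distance $\eps$ of a matrix of $\cM$.

\begin{theorem}\label{t5}
Given a set $\cM$ of $k$ rational matrices of norm at most one, a deterministic algorithm of exponent $\tO(1/\eps)$ computes a number $v$ with
\[
\sub(\cM_\eps)\le v\le\sub(\cM).
\]
\end{theorem}

\begin{theorem}\label{t6}
In discrete or continuous time, Problem~\ref{p3} has a deterministic algorithm of exponent $\eps^{-O(1)}$.
\end{theorem}

The idea is to find the smallest dimension $\ell$ in which small perturbations cannot steer one subspace into a complementary one. Below $\ell$, perturbations can equalize singular values, so only the growth of $\ell$-dimensional volume matters. In dimension $\ell$, volume growth is almost multiplicative, so short products determine it.

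\subsection{Blocked pairs}

In this section all unperturbed matrices have norm at most one. An \emph{$\eps$-orbit} of a word of matrices $D_0,\dots,D_{L-1}$, with $L\geq1$, is a sequence $x_0,\dots,x_L$ with $|x_{s+1}-D_sx_s|\le\eps|x_s|$. For $1\le j\le n$, a \emph{$j$-pair} consists of subspaces $E,F\subset\re^n$ of dimensions $j$ and $n-j$. It is \emph{$\eps$-blocked} along the word if no $\eps$-orbit has $x_0\in E\setminus\{0\}$ and $x_L\in F$. It is \emph{$(\eps,L)$-blocked} for a set of matrices if it is $\eps$-blocked along all words of length at most $L$ over that set.

Given a word and a pair, put
\[
W_{ba}=D_{b-1}\cdots D_a,\quad E_s=W_{s0}E,\quad F_s=W_{Ls}^{-1}F,\quad \theta_r=4\eps^{-4}(1-\eps/2)^r,
\]
where the inverse denotes a preimage. Let $\mu(W|E)$ be the minimum of $|Wu|$ over unit vectors $u\in E$. The pair is \emph{$\eps$-split} along the word if
\begin{align}
\dist(D_su,F_{s+1})&>\eps|u| &&(0\le s<L,\ 0\ne u\in E_s),\label{S1}\\
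\|W_{ba}|F_a\|&\le\theta_{b-a}\,\mu(W_{ba}|E_a)&&(0\le a\le b\le L).\label{S2}
\end{align}
For rational data these conditions compare generalized singular values of rational matrices, so they can be checked exactly in polynomial time. Condition \eqref{S1} implies that $\dim E_s=j$, that $\mu(D_s|E_s)\ge\eps$, and that $\dist(u,F_s)\ge\eps|u|$ for $u\in E_s$ and $0\le s\le L$. Hence $\re^n=E_s\oplus F_s$, and the projections onto the two summands have norms at most $1/\eps$ and $2/\eps$.

\begin{lemma}\label{split}
Along any word, an $\eps$-blocked pair is $\eps$-split, and an $\eps$-split pair is $(\eps^8/128)$-blocked.
\end{lemma}

\begin{proof}
Suppose that the pair is $\eps$-blocked. Call a vector \emph{reachable} at time $s$ if it is the term $x_s$ of an $\eps$-orbit starting in $E\setminus\{0\}$. Nonzero vectors of $E_s$ are reachable, and so are nonzero multiples of reachable vectors. No vector of $F_s$ is reachable. This gives \eqref{S1}.

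For \eqref{S2}, first let $1\le a\le b\le L-1$. Take unit vectors $u_a\in E_a$ and $v_a\in F_a$, and let $u_s,v_s$ be their exact orbits. The predecessor of $u_a$ in $E_{a-1}$ has norm at least one, so both vectors $u_a\pm\eps v_a$ are reachable.

Suppose that $u_s+\alpha v_s$ and $u_s-\beta v_s$ are reachable, with $\alpha,\beta>0$. Since $u_s$ lies between them, one of them, say $x$, has $|x|\ge|u_s|\ge|u_{s+1}|$. So $D_sx-\eps u_{s+1}$ is reachable. Divide this vector by $1-\eps$, and move the other one exactly. We obtain two reachable vectors of the same form at time $s+1$, with the product $\alpha\beta$ divided by $1-\eps$.

Thus some $x=u_b+cv_b$ with $|c|\ge\eps(1-\eps)^{-(b-a)/2}$ is reachable at time $b$. Since $D_bx-u_{b+1}\in F_{b+1}$ is not reachable, we have $\eps|x|<|u_{b+1}|\le|u_b|$. Therefore $|cv_b|\le2|u_b|/\eps$, and
\[
|v_b|\le2\eps^{-2}(1-\eps)^{(b-a)/2}|u_b|.
\]
For general $a,b$ with $b-a\ge2$, remove the first and last letters of $W_{ba}$. Each costs a factor of at most $1/\eps$, and $\sqrt{1-\eps}\le1-\eps/2$ gives \eqref{S2}. For $b-a\le1$, \eqref{S2} follows from \eqref{S1}.

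Conversely, suppose that the pair is $\eps$-split, and perturb each letter by at most $\delta=\eps^8/128$. We show by induction that the image of $E$ at time $s$ is the graph of a linear map $T_s:E_s\to F_s$ with $\|T_s\|\le1$. At time $L$ this says that no nonzero vector of $E$ is sent into $F$.

We have $T_0=0$. Put $T'=D_sT_s(D_s|E_s)^{-1}$, so that $\|T'\|\le1/\eps$. The image at time $s+1$ consists of the vectors $(I+H_1)w+(T'+H_2)w$ with $w\in E_{s+1}$. Here $H_1$ and $H_2$ come from the components of the perturbation in $E_{s+1}$ and $F_{s+1}$, and have norms at most $4\delta/\eps^2\leq1/2$. So $T_{s+1}=(T'+H_2)(I+H_1)^{-1}$, and $\|T_{s+1}-T'\|\le16\delta/\eps^3$. Propagating these errors by \eqref{S2} gives $\|T_{s+1}\|\le16\delta\eps^{-3}\sum_{r\ge0}\theta_r=1$.
\end{proof}

From now on, $t$ denotes an integer such that
\begin{equation}\label{T}
(1-\eps/2)^t\le\eps^7/128,\qquad\text{that is,}\quad\theta_t\le\eps^3/32.
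\end{equation}
Write $p_j(W)=\sigma_1(W)\cdots\sigma_j(W)=\|\wedge^jW\|$, with $p_0=1$. For a $j$-pair $(E,F)$, let $R$ have orthonormal columns spanning $E$, and let $S$ have orthonormal rows and kernel $F$. Put $d(W)=|\det SWR|^{1/j}$.

\begin{lemma}\label{lower}
(a) If a $j$-pair is $\eps$-split along a word with product $W$, then $p_j(W)^{1/j}\le9\eps^{-6}d(W)$.

(b) If it is $\eps$-split along all words of length at most $2t$ over a set $\cN$, then $\sub(\cN)^t\ge\frac\eps2\inf_U d(U)$, where $U$ ranges over the products of $t$ matrices of $\cN$.
\end{lemma}

\begin{proof}
(a) Let $\Pi$ be the projection onto $E$ along $W^{-1}F$. For $i\le j$,
\[
\sigma_i(W)\le\sigma_i(W\Pi)+\|W(I-\Pi)\|\le(\eps^{-1}+8\eps^{-5})\,\sigma_i(WR).
\]
Also $\sigma_i(SWR)\ge\eps\sigma_i(WR)$, because $|Su|=\dist(u,F)\geq\eps|u|$ on $WE$.

(b) Let $U,V$ be products of length $t$, and put $K_V=\{x:\dist(x,VE)\le\eps|x|/4\}$. The splitting along the word $UV$ gives $\dist(y,U^{-1}F)\ge\eps|y|$ for $y\in VE$. Hence $\dist(x,U^{-1}F)\ge\eps|x|/2$ for $x\in K_V$.

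Using the splitting along $U$, write such an $x$ as $u+v$ with $u\in E$ and $v\in U^{-1}F$. Then $|u|\ge\eps|x|/2$ and $|v|\le2|x|/\eps$, so $|Uv|\le4\eps^{-2}\theta_t|Uu|\le\eps|Uu|/8$. It follows that $Ux\in K_U$.

Moreover $SUx=SUu$. So $U$ multiplies volume on any $j$-dimensional subspace contained in $K_V$ by at least $(\frac\eps2d(U))^j>0$. Starting from $VE$ and iterating, every product of $rt$ matrices has norm at least $(\frac\eps2\inf d)^r$. Applying this to $W^t$, for any product $W$ of length $r$, proves the claim.
\end{proof}

The next lemma adapts the argument by which Bochi and Morris \cite{BM} equalize singular values.

\begin{lemma}\label{upper}
Let $1\le\ell\le n$, and suppose that no $j$-pair with $j<\ell$ is $(\eps,L)$-blocked for $\cM$. Then $\sub(\cM_\eps)^r\le p_\ell(W)^{1/\ell}$ for every product $W$ of $r$ matrices of $\cM_\eps$.
\end{lemma}

\begin{proof}
Call $(\gamma_1,\dots,\gamma_\ell)\in\re^\ell$ \emph{attainable} if, for every $\eta>0$, some product $W$ over $\cM_\eps$, of some length $r\geq1$, has $p_i(W)\le e^{r(\gamma_i+\eta)}$ for all $i\le\ell$. Attainable vectors form a closed set. By taking powers, $r$ can be made arbitrarily large. Put $\gamma_0=0$.

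Fix $j<\ell$ and such a product $W$. Let $E$ be spanned by its first $j$ left singular vectors, and $F$ by its last $n-j$ right singular vectors. By assumption, a product $Q$ of at most $L$ matrices of $\cM_\eps$ sends a nonzero vector of $E$ into $F$. Write $\wedge^jW=X+Y$, where $X$ is the leading rank-one term, so that $\|X\|=p_j(W)$ and $\|Y\|=p_{j-1}(W)\sigma_{j+1}(W)$. The choice of $Q$ gives $X(\wedge^jQ)X=0$. Hence
\[
p_j(WQW)\le2\|Q\|^j\,\|X\|\,\|Y\|=2\|Q\|^jp_{j-1}(W)\,p_{j+1}(W).
\]
For every $i$ we also have $p_i(WQW)\le\|Q\|^ip_i(W)^2$. The norm and length of $Q$ are bounded independently of $r$. Letting $r$ grow, we see that a vector remains attainable when $\gamma_j$ is replaced by $(\gamma_{j-1}+\gamma_{j+1})/2$.

Repeating this cyclically over $j$ is the Gauss--Seidel iteration for the discrete Laplace equation, which converges to $\gamma_j=j\gamma_\ell/\ell$. So $\sub(\cM_\eps)\le e^{\gamma_\ell/\ell}$ for every attainable vector. Finally, for the product in the statement, every vector with $e^{r\gamma_i}\ge p_i(W)$ for all $i$ is attainable.
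\end{proof}

It remains to find the right pair. One candidate in each dimension is enough.

\begin{lemma}\label{find}
Let $\cM$ be a finite set of rational matrices. In time $|\cM|^{O(t)}$ times a polynomial in $t$ and the input, one can either conclude that $\sub(\cM_\eps)=0$, or find an $\ell$-pair such that
\begin{enumerate}
\item[(i)] it is $\eps$-split along all words of length at most $2t$ over $\cM$;
\item[(ii)] $\sub(\cM_\eps)^t\le9\eps^{-6}d_*$, where $d_*$ is the minimum of $d$ over the products of $t$ matrices of $\cM$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix any word of length $t$, with product $W$. For each $j\le{\rm rank}\,W$, compute a rational matrix $W_j$ of rank $j$ with $\|W-W_j\|\le2\sigma_{j+1}(W)$, where $\sigma_{n+1}=0$. For $j={\rm rank}\,W$ take $W_j=W$. Otherwise truncate an approximate singular value decomposition. Polynomially many bits suffice, since a nonzero singular value of a rational matrix is at worst exponentially small. Say that $j$ \emph{passes} if the pair $(\range W_j,\ker W_j)$ satisfies (i).

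We claim that $j$ passes whenever some $j$-pair $(E,F)$ is $(\eps,4t)$-blocked. By Lemma~\ref{split}, that pair is split along the fixed word. Let $\Pi$ project onto $E$ along $W^{-1}F$, and let $\mu=\mu(W|E)>0$. Then $\sigma_j(W)\ge\mu$ and $\sigma_{j+1}(W)\le\theta_t\mu$. Therefore
\[
\sigma_j(W_j)\ge\mu/2,\qquad\|W_j-W\Pi\|\le2\theta_t\mu+2\theta_t\mu/\eps\le\eps^2\mu/8.
\]
A nonzero $y\in\range W_j$ equals $W_jx$ with $|x|\le2|y|/\mu$, so $|y-W\Pi x|\le\eps^2|y|/4\le\eps|W\Pi x|$. Hence an $\eps$-orbit of the fixed word leads from $\Pi x\in E\setminus\{0\}$ to $y$, with an error in its last step only. If $x\in\ker W_j$, then $\mu|\Pi x|\le|W\Pi x|\le\eps\mu|x|$. Hence an $\eps$-orbit of the fixed word leads from $x$ into $F$, by dropping the component $\Pi x$ in its first step.

So any $\eps$-orbit of length at most $2t$ from $\range W_j\setminus\{0\}$ to $\ker W_j$ would extend to one of length at most $4t$ from $E\setminus\{0\}$ to $F$. There is none, and Lemma~\ref{split} proves the claim.

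Let $\ell$ be the least index that passes. Then (ii) follows from the claim and Lemmas~\ref{upper} and~\ref{lower}(a). If no index passes, then no pair is $(\eps,4t)$-blocked. In particular $(\re^n,\{0\})$ is not, so some product over $\cM_\eps$ is singular. Lemma~\ref{upper} with $\ell=n$ then gives $\sub(\cM_\eps)=0$.
\end{proof}

\subsection{Switching among the vertices}

\begin{proof}[Proof of Theorem~\ref{t5}]
Apply Lemma~\ref{find} with the least $t$ satisfying \eqref{T}. If it concludes that $\sub(\cM_\eps)=0$, return $v=0$. Otherwise return $v=(\eps d_*/2)^{1/t}$, which is a root of a rational number. Lemma~\ref{lower}(b) gives $v\le\sub(\cM)$. By (ii) and \eqref{T},
\[
\sub(\cM_\eps)^t\le18\eps^{-7}v^t\le(1-\eps/2)^{-t}v^t.
\]
Since $(1-\eps/2)\cM_\eps\subset\cM_{2\eps}$, we get $\sub(\cM_{2\eps})\le v$. It remains to halve $\eps$.
\end{proof}

\subsection{Switching in the whole polytope}

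A stabilizing signal may need points of $P$ other than its vertices. We replace them by a finite sample. The sample does not approximate them in norm, but it preserves individual orbits and volume growth, which is all that we use.

\begin{proof}[Proof of Theorem~\ref{t6}]
Put $\delta=\eps^8/256$ and $m=8/\delta^3$. In discrete time, let $\cN=P/M$, let $\cM$ consist of the averages of $m$ vertices divided by $M$, and put $\tau=1/M$. In continuous time, let $\cN$ and $\cM$ consist of the unit-time transition matrices and of the Euler products, all divided by $3$, and put $\tau=1/3$. In both cases $P$ admits a stable signal if and only if $\sub(\cN)<\tau$, and $\cM\subset\cN_\eps$. By \eqref{maurey} or Lemma~\ref{sample}, for each $\Phi\in\cN$ there is a random $\Psi\in\cM$ with
\begin{equation}\label{round}
\|\Ex\Psi-\Phi\|\le\eta,\qquad\Ex|(\Psi-\Phi)x|^2\le\eta|x|^2\ \text{ for all }x,\qquad\eta=2/m=\delta^3/4.
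\end{equation}

Let $t$ be the least integer satisfying \eqref{T} with $\delta$ in place of $\eps$, and apply Lemma~\ref{find} to $\cM$, $\eps$ and $t$. Put $v=0$ if it concludes that $\sub(\cM_\eps)=0$, and $v=(1-\eps)d_*^{1/t}$ otherwise. We show that
\begin{equation}\label{sandwich}
\sub(\cN_{4\eps})\le v\le\sub(\cN).
\end{equation}
Only the second case needs proof. By (ii), $(1-\eps)^2\sub(\cM_\eps)\le v$. Since $(1-\eps)^2\cM_\eps\subset\cM_{3\eps}\subset\cN_{4\eps}$, the left inequality follows.

By (i) and Lemma~\ref{split}, our pair is $(2\delta,2t)$-blocked for $\cM$. By \eqref{round}, for each $\Phi\in\cN$ and each $x$, some $\Psi\in\cM$ has $|(\Psi-\Phi)x|\le\delta|x|$. So every $\delta$-orbit of a word over $\cM\cup\cN$ is a $2\delta$-orbit of a word over $\cM$. Hence the pair is $\delta$-blocked, and thus $\delta$-split, along all words of length at most $2t$ over $\cM\cup\cN$.

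Take such a word of length $t$, with product $U$ and a letter $D_s=\Phi\in\cN$. Write $SUR=S'\Phi R'$, where $S'=SW_{t,s+1}$ and $R'=W_{s0}R$, and put
\[
G=R'(S'\Phi R')^{-1}S'.
\]
For every $y$ we have $Gy\in E_s$ and $\Phi Gy-y\in\ker S'=F_{s+1}$. So \eqref{S1} gives $\|G\|\le1/\delta$. Also, $G$ has rank $\ell$. Replacing $\Phi$ by $\Psi$ multiplies $d(U)^\ell$ by $|\det(I+X)|$, where $X=(\Psi-\Phi)G$. Applying $\ln\lambda\le\lambda-1$ to the eigenvalues of $(I+X)^\top(I+X)$ gives
\[
\ln|\det(I+X)|\le\tr X+\tfrac12\|X\|_F^2.
\]
By \eqref{round}, the right side has mean at most $\ell\eta/\delta+\ell\eta/(2\delta^2)\le\ell\delta/2$. So some $\Psi\in\cM$ increases $d(U)$ by a factor of at most $e^{\delta/2}$.

Replacing the letters one at a time, we get $d(U)\ge e^{-\delta t/2}d_*$ for every product $U$ of $t$ matrices of $\cN$. Lemma~\ref{lower}(b), with $\delta$ in place of $\eps$, now gives
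\[
\sub(\cN)\ge(\delta/2)^{1/t}e^{-\delta/2}d_*^{1/t}\ge(1-\delta/2)^2d_*^{1/t}\ge v.
\]
This proves \eqref{sandwich}.

If $v\ge\tau$, no signal in $P$ is stable. If $v<\tau$, there is a stable signal within $4\eps M$ of $P$ in discrete time. In continuous time there is one within $72\eps$ of $P$, by Lemma~\ref{sample}(a), provided that $12\eps\le1/30$. Running the algorithm with $\eps/72$ therefore solves Problem~\ref{p3}. Its exponent is $O(mt)=\tO(\eps^{-32})$.
\end{proof}

\section{Hardness in the presence of a margin}

\subsection{Dependence on the margin}

The randomized Exponential Time Hypothesis states that no randomized algorithm decides 3-SAT formulas of size $s$ in time $2^{o(s)}$. A rescaling of the matrices of \cite{VJ} shows that Theorem~\ref{t1} is close to the best possible.

\begin{theorem}\label{t7}
Under this hypothesis, for no $\gamma>0$ does Problem~\ref{p1} with fixed uncertainty have a randomized algorithm of exponent $O(\eps^{-2+\gamma})$. This holds even for nonnegative matrices in discrete time and Metzler matrices in continuous time.
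\end{theorem}

\begin{proof}
We use the PCP theorem of quasilinear length \cite{Din} with the standard reductions of \cite{PY}. They turn a formula of size $s$ into an integer $j$ and a graph of bounded degree on $N\le s(\log s)^{O(1)}$ vertices. The independence number $\alpha$ is at least $j$ if the formula is satisfiable, and at most $(1-\beta)j$ otherwise, for an absolute constant $\beta>0$. Let $C$ be the adjacency matrix. Choose a rational $\kappa>0$ with $(1-\beta)j\le\kappa^2\le(1-\beta/2)j$, and put
\[
A_i=\kappa\begin{bmatrix}0&(I+C)e_i\\ e_i^\top&0\end{bmatrix},\qquad i=1,\dots,N.
\]
The spectral radius of $A(\pi)$ is $\kappa\sqrt{\pi^\top(I+C)\pi}$, and $\pi^\top(I+C)\pi\ge1/\alpha$ by the Motzkin--Straus theorem \cite{MS}. So if the formula is unsatisfiable, $P$ contains no stable matrix.

Otherwise let $\pi$ be uniform on an independent set of size $j$, and put $B=A(\pi)$. Then $\|B\|=O(1)$ and $B^3=(\kappa^2/j)B$. Hence $\|(zI-B)^{-1}\|\le\sum_{r\ge0}\|B^r\|=O(1)$ for $|z|\ge1$. We can take $M=O(\sqrt N)$, so $B$ has margin $\eps=\Omega(N^{-1/2})$. An algorithm of exponent $O(\eps^{-2+\gamma})$ would thus decide the formula in time $2^{o(s)}$. In continuous time, use $A_i-I$.
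\end{proof}

\subsection{Polytopes given by inequalities}

For this representation, the exact continuous-time problems with fixed uncertainty are known to be NP-hard \cite{Nem,BT2}. We show that hardness holds in every case and survives a constant margin.

\begin{theorem}\label{t8}
There is an absolute constant $\eps>0$ with the following property. If $P$ is given by linear inequalities, together with a bound $M$, then all four cases of Problem~\ref{p1} are NP-hard, and all cases of Problems~\ref{p2} and~\ref{p3} are coNP-hard.
\end{theorem}

\begin{proof}
Given a multigraph and a number $c$, it is NP-hard to distinguish a maximum cut of at least $c$ from one of at most $0.95c$ \cite{Has}. We may assume that the graph is connected and has at most $2c$ edges. Choose a rational $\kappa$ with $1.01\le\kappa\sqrt c\le1.015$. Give each vertex $a$ a value $y_a\in[-1,1]$, with $y_1=1$, and let $w$ be the vector with one entry $\kappa(y_a-y_b)/2$ for each edge $ab$. The map $y\mapsto w$ is affine and injective, so its image has an explicit description by inequalities. By convexity, $r=\max|w|$ is $\kappa$ times the square root of the maximum cut. Thus either $1.01\le r\le2$ or $r\le0.99$. Put
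\[
H(w)=\begin{bmatrix}0&w^\top\\ w&0\end{bmatrix},\qquad
K(w)=\begin{bmatrix}1/2&-w^\top\\ w&-2I\end{bmatrix},\qquad M=5.
\]

For Problem~\ref{p2}, use $H(w)$ in discrete time and $H(w)-I$ in continuous time. The matrix $H(w)$ has norm $|w|$ and the eigenvalue $|w|$. So if $r\le0.99$ all signals have a constant margin, and if $r\ge1.01$ some constant signal is unstable.

For Problems~\ref{p1} and~\ref{p3}, use $K(w)$ in continuous time and $I+hK(w)$ in discrete time, where $h>0$ is a small absolute constant. The matrix $K(w)$ is orthogonally similar to the direct sum of $-2I$ and a $2\times2$ block of trace $-3/2$ and determinant $|w|^2-1$. For $1.01\le|w|\le2$ these blocks form a compact set of Hurwitz matrices. Hence $K(w)$ and $I+hK(w)$ have quadratic Lyapunov functions with uniform conditioning and decay rate. They therefore have a constant margin, in both the fixed and the switching sense.

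If $r\le0.99$, put $J={\rm diag}(1,-I)$. Then $JK(w)$ is symmetric and uniformly positive definite. So $x^\top Jx$ increases along every trajectory, in continuous time and, for small $h$, in discrete time. This remains true under perturbations of a small constant size. The trajectory starting at $e_1$ therefore never converges to zero.
\end{proof}

\section{Conclusion}

For a polytope given by its vertices, the eight questions of \cite{VJ} become polynomial at every fixed margin, with randomization for stabilizability. Under switching, a margin on either side is enough to decide stabilizability. For a polytope given by inequalities, the same questions stay hard at a small constant margin, so the two representations differ in complexity unless NP has randomized polynomial-time algorithms.

These are complexity results, and we have not optimized the constants or the exponent in Theorem~\ref{t6}. The margin is measured relative to the norm of the vertices in the given coordinates, so stiff or badly scaled systems have small $\eps$. We leave two questions open. Can the algorithm of Theorem~\ref{t1} be made deterministic? And is the analogue of Problem~\ref{p3} for fixed uncertainty solvable in polynomial time for every fixed $\eps$?

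\begin{thebibliography}{99}\small
\bibitem{Bar} S. Barman. Approximating Nash equilibria and dense bipartite subgraphs via an approximate version of Carath\'eodory's theorem. \emph{Proc. STOC}, 2015.
\bibitem{BN} V. D. Blondel and Yu. Nesterov. Computationally efficient approximations of the joint spectral radius. \emph{SIAM J. Matrix Anal. Appl.} 27, 2005.
\bibitem{BT2} V. D. Blondel and J. N. Tsitsiklis. NP-hardness of some linear control design problems. \emph{SIAM J. Control Optim.} 35, 1997.
\bibitem{BT} V. D. Blondel and J. N. Tsitsiklis. The boundedness of all products of a pair of matrices is undecidable. \emph{Systems Control Lett.} 41, 2000.
\bibitem{BM} J. Bochi and I. D. Morris. Continuity properties of the lower spectral radius. \emph{Proc. London Math. Soc.} 110, 2015.
\bibitem{Cat} O. Catoni. Challenging the empirical mean and empirical variance: a deviation study. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 48, 2012.
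\bibitem{Din} I. Dinur. The PCP theorem by gap amplification. \emph{J. ACM} 54, 2007.
\bibitem{Eld} R. Eldan. Thin shell implies spectral gap up to polylog via a stochastic localization scheme. \emph{Geom. Funct. Anal.} 23, 2013.
\bibitem{GP} N. Guglielmi and V. Yu. Protasov. Exact computation of joint spectral characteristics of linear operators. \emph{Found. Comput. Math.} 13, 2013.
\bibitem{GO} L. Gurvits and A. Olshevsky. On the NP-hardness of checking matrix polytope stability and continuous-time switching stability. \emph{IEEE Trans. Automat. Control} 54, 2009.
\bibitem{Has} J. H{\aa}stad. Some optimal inapproximability results. \emph{J. ACM} 48, 2001.
\bibitem{KW} J. Kivinen and M. K. Warmuth. Exponentiated gradient versus gradient descent for linear predictors. \emph{Inform. and Comput.} 132, 1997.
\bibitem{Mai} F. P. Maiale. Euler discretizations, invariant faces and brackets for lower exponents of positive switched systems. arXiv:2611.00901.
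\bibitem{Mil} V. M. Millionshchikov. A proof of the attainability of the central exponents of linear systems. \emph{Siberian Math. J.} 10, 1969.
\bibitem{MS} T. S. Motzkin and E. G. Straus. Maxima for graphs and a new proof of a theorem of Tur\'an. \emph{Canad. J. Math.} 17, 1965.
\bibitem{Nem} A. Nemirovskii. Several NP-hard problems arising in robust stability analysis. \emph{Math. Control Signals Systems} 6, 1993.
\bibitem{PY} C. H. Papadimitriou and M. Yannakakis. Optimization, approximation, and complexity classes. \emph{J. Comput. System Sci.} 43, 1991.
\bibitem{Pis} G. Pisier. Remarques sur un r\'esultat non publi\'e de B. Maurey. \emph{S\'eminaire d'Analyse Fonctionnelle}, 1980--81.
\bibitem{PJB} V. Yu. Protasov, R. M. Jungers and V. D. Blondel. Joint spectral characteristics of matrices: a conic programming approach. \emph{SIAM J. Matrix Anal. Appl.} 31, 2010.
\bibitem{SLL} I. O. Shevchenko, J. Liu and X. Liu. Uniform stability of continuous-time switched linear systems is undecidable. arXiv:2612.44214.
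\bibitem{TB} J. N. Tsitsiklis and V. D. Blondel. The Lyapunov exponent and joint spectral radius of pairs of matrices are hard---when not impossible---to compute and to approximate. \emph{Math. Control Signals Systems} 10, 1997.
\bibitem{VJ} N. Vlassis and R. M. Jungers. Polytopic uncertainty for linear systems: New and old complexity results. \emph{Systems Control Lett.} 67, 2014.
\end{thebibliography}

\end{document}
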